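# A Regularized Limited Memory Method with √(mn) Curvature Pairs in O(mn) Storage and Its Nonconvex Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limited memory quasi-Newton methods in $n$ variables use $O(mn)$ storage to hold $m$ curvature pairs. We give a randomized regularized method that uses $k$ pairs in $O(n+k^2)$ storage by recomputing their action from gradients. For nonconvex functions that are bounded below and have a bounded Lipschitz Hessian, its complexity with $O(mn)$ storage is governed by the Hessian singular value of index $\sqrt{mn}$, up to logarithmic factors.

If the nuclear norm of the Hessian is bounded, the method finds an $\epsilon$-stationary point with high probability in $\tilde O(\epsilon^{-8/5})$ evaluations and stores $O(n)+\tilde O(\epsilon^{-3/5})$ numbers. If the Hessian is also Lipschitz in that norm, a variant needs $\tilde O(\epsilon^{-3/2})$ evaluations and $\tilde O(n+\epsilon^{-1})$ storage. With exact Hessian-vector products and no spectral assumption, another variant needs $O(n+nm^{-2/3}\epsilon^{-3/2})$ evaluations and $O(mn)$ storage. These bounds are for exact arithmetic.

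Finally, we show that the square root is optimal for computing regularized Newton steps. For positive semidefinite matrices of rank $r$ and a bounded number of products per step, $r^2$ stored bits are necessary and sufficient, up to logarithmic factors.

## 1 Introduction

We study the large-scale problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ is smooth and possibly nonconvex. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$.

The regularized Newton method of Ueda and Yamashita [26] obtains its step from

$$(\nabla^2f(x)+\mu I)d=-\nabla f(x).\tag{1.2}$$

For large $n$ the Hessian cannot be stored. Tankaria, Sugimoto and Yamashita [24] therefore approximate (1.2) by applying the L-BFGS recursion [15] to $m$ shifted pairs $(s_i,y_i+\mu s_i)$. They aim at few evaluations within $O(mn)$ storage, and they prove convergence under strong convexity. Kanzow and Steck [13] use the compact representation [5] to solve the shifted quasi-Newton equation exactly. In both methods the model is a multiple of the identity plus a matrix of rank at most $2m$. It can thus match at most $2m$ outlying eigenvalues of the Hessian.

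The value of curvature information is known when the Hessian is Lipschitz. Cubic regularization needs $O(\epsilon^{-3/2})$ Hessians [23]. Accelerated gradient methods store a few vectors and need $O(\epsilon^{-7/4})$ gradients [14], which is optimal in high dimension [27, 28]. Methods that store an $n\times n$ matrix need $\tilde O(n+n^{1/3}\epsilon^{-3/2})$ gradients [1], or $O(\min\{n^{1/3}\epsilon^{-3/2},\epsilon^{-7/4}\})$ by [19]. For Hessians of bounded Schatten $\alpha$-norm, Liu et al. [16] extract leading eigenvectors and obtain the exponent $\frac32+\frac{\alpha}{2+4\alpha}$, together with a second-order guarantee. This exponent is $5/3$ for the nuclear norm.

We ask how much of (1.2) can be realized within $O(mn)$ storage. The starting point is a remark in [24] that the shifted vectors need not be stored, since they can be recomputed. We apply this remark to the pairs themselves. If all pairs are sampled at one point along structured random directions, then any linear combination of the $y_i$ costs one gradient difference. So does the list of their inner products with a given vector. Only $k\times k$ matrices remain to be stored for $k$ pairs, so the budget of L-BFGS supports $k=\sqrt{mn}$.

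Let $L$ be the Lipschitz constant of the Hessian, $\Delta$ the initial optimality gap, and $\bar\sigma_i$ a bound on the $i$-th singular value of the Hessian. For small $\epsilon$, our method stops with high probability after

$$\tilde O\Big(r+r^{1/3}\Delta L^{1/2}\epsilon^{-3/2}+\bar\sigma_{r+1}^{1/2}\Delta L^{1/4}\epsilon^{-7/4}\Big)\tag{1.3}$$

evaluations, and it stores $O(n)+\tilde O(r^2)$ numbers. Thus a constant number of vectors removes nearly $\sqrt n$ eigenvalues from the bound. For first-order stationarity, the exponent of [16] improves to $\frac32+\frac{\alpha}{6+4\alpha}$. We also prove that the term $r^2$ cannot be improved, apart from logarithms, in the computation of the steps (1.2).

Several ingredients are known:

- Pairs are sampled at a single point in [3].
- Our model uses the randomized range finder [11] with the transform of [2].
- Applying a tall factor implicitly while storing a small core is familiar in linear algebra, for example in [6].
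- The inner iteration is an extragradient version [22] of the online-to-nonconvex schemes in [7, 12, 19]. The model is refreshed lazily, as in [1, 9].

If storage is ignored, (1.3) can also be derived, up to logarithms, by giving a low-rank approximation to the method of [1]. To our knowledge, the bounds on evaluations and storage together are new.

Section 2 describes the method and Section 3 proves its complexity. Section 4 treats gradient differences and the two variants stated in the abstract. Section 5 proves the storage lower bound, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The singular values of $A$ are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, extended by zeros. The notation $\tilde O$ hides powers of logarithms of the dimension, the problem parameters and the inverse failure probability. An *evaluation* is one function value, one gradient or one Hessian-vector product. Section 4.1 replaces each product by one gradient. Except in Section 5, arithmetic is exact and storage is counted in real numbers.

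## 2 The regularized method with recomputed pairs

Let $\nabla^2f$ be $L$-Lipschitz, and put

$$\theta=\sqrt{L\epsilon},\qquad \rho=\sqrt{\epsilon/L}.\tag{2.1}$$

By adding dummy variables we may assume that $n\ge2$ is a power of two.

We first construct the model. Fix a point, called the *anchor*, and let $A$ be the Hessian there. Let $\mathsf H$ be the $n\times n$ Walsh–Hadamard matrix with entries $\pm1$. Draw a uniform sign vector $\xi$ and independent uniform indices $i_1,\dots,i_k\in\{1,\dots,n\}$. For an integer $q\ge1$, set

$$S=k^{-1/2}\operatorname{diag}(\xi)\,[\mathsf He_{i_1},\dots,\mathsf He_{i_k}],\qquad Y=A^qS.\tag{2.2}$$

For $q=1$, the columns of $S$ and $Y$ are curvature pairs at the anchor. We store only $\xi$ and the indices. The fast Hadamard transform applies $S$ or $S^T$ in $O(n\log n+k)$ operations. Since $A$ is symmetric,

$$Yc=A^q(Sc),\qquad Y^Tv=S^T(A^qv).\tag{2.3}$$

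Each of these costs $q$ products, whatever the value of $k$.

Define the $k\times k$ matrices $G=Y^TY$ and $K=Y^TAY$, and let

$$C=(G+\theta^{2q}I)^{-1}K(G+\theta^{2q}I)^{-1},\qquad B=YCY^T.\tag{2.4}$$

The $i$-th columns of $G$ and $K$ are $S^TA^{2q}Se_i$ and $S^TA^{2q+1}Se_i$. Computing them one at a time takes $(2q+1)k$ products in total and $O(n+k^2)$ storage. Neither $Y$ nor $B$ is formed.

Next we describe the step. Given a gradient $g$, a momentum vector $p$, a parameter $\mu>0$ and a radius $D$, we solve

$$\min_{\|d\|\le D}\ g^Td+\tfrac14(d-p)^TB(d-p)+\tfrac\mu2\|d-p\|^2.\tag{2.5}$$

Every minimizer satisfies, for some $\lambda\ge0$,

$$(\mu+\lambda)d=-\tfrac12YCY^T(d-p)-g+\mu p.\tag{2.6}$$

Hence $d=Zc$, where $Z=[Y,g,p]$. In the variable $c$, problem (2.5) is determined by $C$ and the Gram matrix $Z^TZ$. Forming this matrix requires only $Y^Tg$ and $Y^Tp$ in addition to $G$ and three inner products. Recovering $d$ requires one product with $Y$. A step therefore costs $3q$ Hessian-vector products.

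Once per anchor, we compute from $G$ and $C$ the coefficients of an orthonormal basis of $\operatorname{range}(Y)$ that diagonalizes $B$. This takes $O(k^3)$ operations. Extending the basis to $\operatorname{range}(Z)$ takes $O(k^2)$ operations. The resulting diagonal problem reduces to the usual scalar equation for $\lambda$ [20], and each trial shift costs $O(k)$ operations and no evaluations.

The analysis uses only that $\|d\|\le D$ and

$$\big[g+\tfrac12B(d-p)+\mu(d-p)\big]^T(d-u)\le\frac{\epsilon D}{10}\qquad\text{for all }\|u\|\le D.\tag{2.7}$$

A minimizer of (2.5) satisfies (2.7) with right-hand side zero.

As in [24, 26], we control $\mu$ by the observed reduction in $f$.

---

**Algorithm 2.1** (Regularized method with recomputed pairs)

**Step 0.** Choose $z_0\in\mathbb R^n$ and integers $k,q\ge1$. Set $J=\lceil k^{2/3}\rceil$, $\mu=\theta$ and $j=0$.

**Step 1.** If $J$ divides $j$, make $z_j$ the anchor, draw a new $S$, and compute $G$ and $C$.

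**Step 2.**

- **Step 2-1.** Run Algorithm 2.2 from $z_j$ to obtain $z^+$ and $\bar w$.
- **Step 2-2.** If $\|\nabla f(\bar w)\|\le\epsilon$, return $\bar w$.
- **Step 2-3.** If $f(z_j)-f(z^+)<\epsilon\rho/4$, replace $\mu$ by $4\mu$ and go to Step 2-1.

**Step 3.** Set $z_{j+1}=z^+$, replace $\mu$ by $\max\{\theta,\mu/4\}$, increase $j$ by one, and go to Step 1.

---

In the inner iteration, $\Pi$ denotes the projection onto the ball of radius $D$ about the origin.

---

**Algorithm 2.2** (Inner iteration from $z$)

**Step 0.** Set $T=\lceil2\sqrt{\mu/\theta}\,\rceil$, $D=\rho/T$, $x_0=z$ and $p_0=0$.

**Step 1.** For $t=0,\dots,T-1$, compute $\tilde g_t=\nabla f(x_t+p_t/2)$, obtain $d_t$ from (2.5) with $(g,p)=(\tilde g_t,p_t)$, and set

$$w_t=x_t+d_t/2,\quad g_t=\nabla f(w_t),\quad p_{t+1}=\Pi(p_t-g_t/\mu),\quad x_{t+1}=x_t+d_t.$$

**Step 2.** Return $z^+=x_T$ and $\bar w=T^{-1}\sum_{t<T}w_t$.

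---

The average $\bar w$ is accumulated during the loop, so the method stores $O(n+k^2)$ numbers. Apart from the scalar equations, it uses $O(n\log n+k^2)$ operations per evaluation on average. It needs no knowledge of the decay of the Hessian spectrum.

## 3 Global complexity

We work under the following assumption.

**Assumption 3.1.**

1. The function $f$ is twice continuously differentiable, and $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y$.
2. We have $f(z_0)-\inf f\le\Delta<\infty$.
3. The number $N:=\Delta/(\epsilon\rho)=\Delta L^{1/2}\epsilon^{-3/2}$ is at least one.

We begin with a standard property of the random matrix $S$. We use the matrix Chernoff inequality [25]: if $X_1,\dots,X_k$ are independent positive semidefinite matrices of order $n$, with mean $I$ and norm at most $R$, then

$$\Pr\Big[\lambda_{\min}\Big(\tfrac1k\textstyle\sum_aX_a\Big)\le\tfrac12\Big]\le ne^{-k/(8R)}.$$

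**Lemma 3.1.** Let $F\in\mathbb R^{n\times n}$ satisfy $\|F\|\le1$ and $\|F\|_F^2\le2r$, where $r\ge1$. Let $\delta\in(0,1)$ and $k\ge80r\ln^2(2n/\delta)$. Then, with probability at least $1-\delta$,

$$FSS^TF^T+I-FF^T\succeq\tfrac12I.$$

*Proof.* Put $\Lambda=\ln(2n/\delta)$ and $\omega_i=\operatorname{diag}(\xi)\mathsf He_i$. Each $\omega_i$ is a uniform sign vector. For a row $v^T$ of $F$, Hoeffding's inequality gives

$$\Pr\big[(v^T\omega_i)^2>4\Lambda\|v\|^2\big]\le2e^{-2\Lambda}.$$

A union bound over the $n^2$ choices of a row and an index shows that, with probability at least $1-\delta/2$, we have $\|F\omega_i\|^2\le8r\Lambda$ for all $i$.

Fix such a $\xi$. Since $n^{-1}\sum_i\omega_i\omega_i^T=I$, the matrices

$$X_a=F\omega_{i_a}\omega_{i_a}^TF^T+I-FF^T$$

are independent and positive semidefinite, with mean $I$ and norm at most $10r\Lambda$. Their average is the matrix in the statement. The Chernoff inequality bounds the remaining failure probability by $ne^{-\Lambda}=\delta/2$. ∎

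The accuracy of the model depends on the tail of the spectrum. For an integer $r\ge1$, define

$$\beta_{r,q}(A)=\Big(\frac1r\sum_{i>r}\sigma_i(A)^{2q}\Big)^{1/(2q)}.$$

**Lemma 3.2.** Let $A$ be symmetric, and define $B$ by (2.2) and (2.4) with any $\theta>0$. If $k\ge80r\ln^2(2n/\delta)$, then with probability at least $1-\delta$,

$$\|A-B\|\le3\max\{\beta_{r,q}(A),\theta\}.$$

*Proof.* Let $b$ denote the maximum, and put $W=A^{2q}+b^{2q}I$ and $F=W^{-1/2}A^q$. Then $\|F\|\le1$ and

$$\|F\|_F^2\le r+b^{-2q}\sum_{i>r}\sigma_i(A)^{2q}\le2r.$$

Since $I-FF^T=b^{2q}W^{-1}$, the conclusion of Lemma 3.1 reads $YY^T+b^{2q}I\succeq W/2$.

Let $P=Y(G+\theta^{2q}I)^{-1}Y^T$. Then $0\preceq P\preceq I$ and $B=PAP$. Since $\theta\le b$,

$$I-P=\theta^{2q}(YY^T+\theta^{2q}I)^{-1}\preceq b^{2q}(YY^T+b^{2q}I)^{-1}\preceq2b^{2q}W^{-1}.$$

Using $(I-P)^2\preceq I-P$ and $s^2\le1+s^{2q}$ for real $s$, we obtain

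$$\|(I-P)A\|^2\le\|A(I-P)A\|\le2b^{2q}\|A^2W^{-1}\|\le2b^2.$$

Finally, $A-B=(I-P)A+PA(I-P)$ has norm at most $2\sqrt2\,b$. ∎

We now show that a trial succeeds once $\mu$ exceeds the error of the model. The next two lemmas apply to any symmetric $B$.

**Lemma 3.3.** Suppose that Assumption 3.1 holds, that $\mu\ge\max\{\theta,\|\nabla^2f(z)-B\|\}$, and that the steps satisfy (2.7). Then Algorithm 2.2 gives $\|\nabla f(\bar w)\|\le\epsilon$ or $f(z)-f(z^+)\ge\epsilon\rho/4$.

*Proof.* Put $h_t=\tilde g_t+\frac12B(d_t-p_t)$. The segment from $x_t+p_t/2$ to $w_t$ lies within distance $\rho$ of $z$. On this segment, $\|\nabla^2f-B\|\le\mu+L\rho\le2\mu$. Therefore

$$\|g_t-h_t\|\le\mu\|d_t-p_t\|.$$

Let $\|u\|\le D$. The projection defining $p_{t+1}$, condition (2.7) at the point $p_{t+1}$, and the last inequality give, respectively,

$$\begin{aligned}
g_t^T(p_{t+1}-u)&\le\tfrac\mu2\big(\|p_t-u\|^2-\|p_{t+1}-u\|^2-\|p_t-p_{t+1}\|^2\big),\\
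h_t^T(d_t-p_{t+1})&\le\tfrac\mu2\big(\|p_t-p_{t+1}\|^2-\|d_t-p_{t+1}\|^2-\|d_t-p_t\|^2\big)+\tfrac{\epsilon D}{10},\\
(g_t-h_t)^T(d_t-p_{t+1})&\le\tfrac\mu2\big(\|d_t-p_t\|^2+\|d_t-p_{t+1}\|^2\big).
\end{aligned}$$

Adding these inequalities and summing over $t$ yields

$$\sum_{t<T}g_t^T(d_t-u)\le\frac{\mu D^2}2+\frac{\epsilon\rho}{10}.\tag{3.1}$$

Let $\bar g=T^{-1}\sum_tg_t$. When we expand the gradients about $\bar w$, the linear terms cancel. Hence

$$\|\bar g-\nabla f(\bar w)\|\le\frac L{2T}\sum_t\|w_t-\bar w\|^2\le\frac L{2T}\sum_t\|w_t-z\|^2\le\frac\epsilon2.$$

Suppose that $\|\nabla f(\bar w)\|>\epsilon$. Then $\|\bar g\|>\epsilon/2$. Expansion about the midpoint $w_t$ gives

$$f(x_{t+1})-f(x_t)\le g_t^Td_t+\frac{LD^3}{24}.$$

Take $u=-D\bar g/\|\bar g\|$ in (3.1). Since $TD=\rho$, $T^2\ge4\mu/\theta\ge4$ and $\theta\rho=L\rho^2=\epsilon$, we get

$$f(z^+)-f(z)\le-\frac{\epsilon\rho}2+\frac{\mu\rho^2}{2T^2}+\frac{\epsilon\rho}{10}+\frac{L\rho^3}{24T^2}
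\le\Big(-\frac12+\frac18+\frac1{10}+\frac1{96}\Big)\epsilon\rho<-\frac{\epsilon\rho}4.\qquad∎$$

This bounds the number of inner steps, including those of rejected trials.

**Lemma 3.4.** Suppose that Assumption 3.1 holds and that the steps satisfy (2.7). Suppose also that $\|\nabla^2f(z_j)-B\|\le\bar\mu$ at every outer iteration, where $\bar\mu\ge\theta$. Then the method returns an $\epsilon$-stationary point after at most $60N\sqrt{\bar\mu/\theta}$ inner steps.

*Proof.* Each accepted trial reduces $f$ by at least $\epsilon\rho/4$. Thus $j\le4N$, whatever the quality of the models, and there are at most $5N$ outer iterations.

By Lemma 3.3, $\mu$ is increased only when $\mu<\bar\mu$. Hence $\mu<4\bar\mu$ throughout. Within one outer iteration the trial values of $\mu$ grow by a factor of four, and a trial takes $T\le3\sqrt{\mu/\theta}$ steps. Summing the geometric series gives at most $12\sqrt{\bar\mu/\theta}$ steps per outer iteration. ∎

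We can now prove the main theorem. Let $\Omega=\{x:f(x)\le f(z_0)\}$.

**Theorem 3.1.** Suppose that Assumption 3.1 holds. Let $\delta\in(0,1)$ and $\Lambda=\ln(10nN/\delta)$. Let $r\ge1$ be an integer with $k\ge80r\Lambda^2$, and suppose that $\beta_{r,q}(\nabla^2f(x))\le\beta$ on $\Omega$. Then Algorithm 2.1 stores $O(n+k^2)$ numbers and, with probability at least $1-\delta$, returns an $\epsilon$-stationary point after

$$O\Big(q\big[k+k^{1/3}\Delta L^{1/2}\epsilon^{-3/2}+\beta^{1/2}\Delta L^{1/4}\epsilon^{-7/4}\big]\Big)$$

evaluations. The implied constants are absolute.

*Proof.* There are at most $1+4N/J\le5N$ anchors, all in $\Omega$. Each $S$ is drawn independently after its anchor is fixed. By Lemma 3.2 and a union bound, with probability at least $1-\delta$ every model has error at most $3\max\{\beta,\theta\}$ at its anchor.

Since $\|z_{j+1}-z_j\|\le\rho$, the Hessian at $z_j$ differs from the Hessian at the current anchor by at most $(J-1)\theta$. Lemma 3.4 therefore applies with $\bar\mu=3\beta+(J+2)\theta$. It gives

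$$O\big(N(k^{1/3}+\sqrt{\beta/\theta})\big)$$

inner steps, each costing $O(q)$ evaluations. Building the models costs at most $(2q+1)k(1+4N/J)=O(qk+qk^{1/3}N)$ evaluations. Substituting the values of $N$ and $\theta$ gives the result. ∎

Two choices of the parameters give the bounds announced in Section 1.

**Corollary 3.1.** Suppose that Assumption 3.1 holds, and take $k=\lceil80r\Lambda^2\rceil$. Each of the following holds with probability at least $1-\delta$.

1. Suppose that $\sigma_{r+1}(\nabla^2f)\le\bar\sigma_{r+1}$ on $\Omega$. With $q=\log_2n$, the number of evaluations is bounded by (1.3). The storage is $O(mn)$ whenever $m\ge1$ and $r\le\sqrt{mn}/\Lambda^2$.
2. Suppose that $\sum_i\sigma_i(\nabla^2f)^\alpha\le\tau^\alpha$ on $\Omega$, where $\alpha>0$. Regard $\alpha,\tau,L,\Delta$ as constants. For suitable $r$ and $q$, the number of evaluations and the storage are, respectively,
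$$\tilde O\big(\epsilon^{-\frac32-\frac{\alpha}{6+4\alpha}}\big)\qquad\text{and}\qquad O(n)+\tilde O\big(\epsilon^{-\frac{3\alpha}{3+2\alpha}}\big).$$

*Proof.* In the first case, $\beta_{r,q}\le n^{1/(2q)}\bar\sigma_{r+1}=\sqrt2\,\bar\sigma_{r+1}$.

In the second case, take $q=\lceil\alpha/2\rceil$. We have $\sigma_{r+1}\le\tau r^{-1/\alpha}$ and $\sum_{i>r}\sigma_i^{2q}\le(\tau r^{-1/\alpha})^{2q-\alpha}\tau^\alpha$. Hence

$$\beta_{r,q}\le\tau r^{-1/\alpha}.\tag{3.2}$$

For $r=\lceil(\tau/\theta)^{3\alpha/(3+2\alpha)}\rceil$ this gives $\beta_{r,q}\le r^{2/3}\theta$. Theorem 3.1 then gives $\tilde O(r+r^{1/3}N)$ evaluations and $O(n)+\tilde O(r^2)$ storage. ∎

For $\alpha=1$, the two exponents are $8/5$ and $3/5$.

## 4 Implementation issues and extensions

We first remove the need for Hessian-vector products. We then give two other constructions of the model, both used with Steps 2 and 3 of Algorithm 2.1.

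### 4.1 Gradient differences

We keep the gradient at the anchor $x$ and replace $\nabla^2f(x)v$, for $v\ne0$, by

$$\frac{\|v\|}h\Big(\nabla f\big(x+hv/\|v\|\big)-\nabla f(x)\Big).\tag{4.1}$$

This costs one gradient and has error at most $Lh\|v\|/2$.

**Proposition 4.1.** In addition to the assumptions of Theorem 3.1, suppose that $\|\nabla^2f\|\le L_1$ on $\mathbb R^n$ and that a number $\kappa\ge\max\{n,k,N,L_1/\theta\}$ is known. There is an absolute constant $c_0$ such that Theorem 3.1 remains valid when all products are replaced by (4.1) with $h=\rho\kappa^{-c_0q}$, and the steps are computed as in the proof below.

*Proof.* Rescale $x$ and $f$ so that $L=\epsilon=1$. Then $\theta=\rho=1$ and $\Delta=N$. On $\Omega$ we have $\|\nabla f\|^2\le2L_1\Delta$, so the gradients $\tilde g_t$ have norm at most $3\kappa$. Write $\mathcal M$ for any bound of the form $\kappa^{O(q)}$ whose exponent does not depend on $c_0$.

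Let $Y$ remain the exact matrix in (2.2). The computed products (2.3) have errors at most $h\mathcal M$ times the norm of the argument. The computed $G$ and $K$, which we symmetrize, have errors at most $h\mathcal M$. Since $G+I\succeq I$, the same holds for $C$ when $c_0$ is large.

From now on, let $C$ be the computed matrix and let $B=YCY^T$. This increases the error in Lemma 3.2 by at most one. Moreover, $\|\nabla^2f(z_j)-B\|\le\mathcal M$ for every draw of $S$. As long as (2.7) holds, Lemma 3.3 keeps $\mu$ and $1/D$ below $\mathcal M$. It remains to obtain (2.7) for such $\mu$ and $D$.

Let $\tilde\Gamma$ be the computed symmetric approximation of $Z^TZ$, and let $\eta=h\mathcal M$ be a fixed bound on its error. We solve the small problem with $\tilde\Gamma+2\eta I$ in place of $Z^TZ$. This matrix is the exact Gram matrix of

$$\hat Z=\begin{pmatrix}Z\\R\end{pmatrix}=[\hat Y,\hat g,\hat p],\qquad R=(\tilde\Gamma+2\eta I-Z^TZ)^{1/2}.$$

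Here $R$ is nonsingular and $\|R\|\le\sqrt{3\eta}$. Thus the solution $c$ gives an exact minimizer $\hat d=\hat Zc$ of (2.5) in $\mathbb R^{n+k+2}$, with data $\hat g$, $\hat p$ and $\hat B=\hat YC\hat Y^T$. Since $\hat Z$ has independent columns, (2.6) identifies $c$ and shows that $\|c\|\le\mathcal M$.

Let $d$ be the projection under $\Pi$ of the computed vector $Zc$. Since the exact vector satisfies $\|Zc\|\le\|\hat d\|\le D$, the projection does not increase the error. After padding with zeros, $d,g,p,B$ therefore differ from $\hat d,\hat g,\hat p,\hat B$ by at most $\sqrt h\,\mathcal M$.

The left-hand side of (2.7) is nonpositive for the latter data. It is thus at most $\sqrt h\,\mathcal M\le D/10$ for the former when $c_0$ is large. ∎

### 4.2 Hessians that are Lipschitz in the nuclear norm

Suppose now that, for all $x,y$,

$$\|\nabla^2f(x)\|_*\le\tau,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|_*\le L\|x-y\|.\tag{4.2}$$

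By the triangle inequality, this holds for any average of functions $\phi_i(a_i^Tx)$ with $\|a_i\|\le1$, $|\phi_i''|\le\tau$ and $|\phi_i'''|\le L$. It therefore covers empirical risk minimization with linear predictors and such losses.

Under (4.2), a dyadic decomposition of the Hessian removes the factor $k^{1/3}$. Assume $\tau\ge2\theta$, and put

$$\ell=\lceil\log_2(\tau/\theta)\rceil,\qquad\Lambda=\ln\big(2n(\ell+1+8N)/\delta\big).$$

At outer iteration $j$, let $j(i)=2^i\lfloor j/2^i\rfloor$ and define

$$A_\ell=\nabla^2f(z_{j(\ell)}),\qquad A_i=\nabla^2f(z_{j(i)})-\nabla^2f(z_{j(i+1)})\quad(0\le i<\ell).$$

Then $\nabla^2f(z_j)=\sum_iA_i$, and $A_i$ changes only when $2^i$ divides $j$. At those iterations we build a new model $Y_iC_iY_i^T$ of $A_i$ by (2.2) and (2.4), with $q=1$ and $k_i=2^i\lceil80\Lambda^2\rceil$ columns. Step 1 now maintains

$$Y=[Y_0,\dots,Y_\ell],\qquad C=\operatorname{diag}(C_0,\dots,C_\ell),\qquad G=Y^TY,$$

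where $Y$ is again implicit.

**Theorem 4.1.** Suppose that Assumption 3.1 and (4.2) hold, with $\tau\ge2\theta$. This variant stores $O(\ell n+\Lambda^4\tau^2/(L\epsilon))$ numbers. With probability at least $1-\delta$, it returns an $\epsilon$-stationary point after

$$O\Big(\ell^2\Lambda^2\big[\Delta L^{1/2}\epsilon^{-3/2}+\tau(L\epsilon)^{-1/2}\big]\Big)$$

evaluations. Function values and gradients suffice.

*Proof.* We have $\|A_i\|_*\le2^i\theta$ for all $i\le\ell$. Inequality (3.2) with $\alpha=1$ gives $\beta_{2^i,1}(A_i)\le\theta$.

Level $i$ is built at most $1+4N/2^i$ times, so at most $\ell+1+8N$ models are built in total. By Lemma 3.2, with probability at least $1-\delta$ each has error at most $3\theta$. Lemma 3.4 then applies with $\bar\mu=3(\ell+1)\theta$.

A product with $Y$ or $Y^T$ costs $O(\ell)$ evaluations, so the inner steps cost $O(\ell^{3/2}N)$. Building level $i$, including the new columns $Y^T(Y_ie_a)$ of $G$, costs $O(\ell k_i)$. The total cost of the models is

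$$O\Big(\sum_{i=0}^{\ell}(1+4N/2^i)\,\ell k_i\Big)=O\big(\ell\Lambda^2(2^\ell+\ell N)\big).$$

We store $\ell+1$ anchors, their gradients and sign vectors, and matrices of order $k=\sum_ik_i=O(\Lambda^2\tau/\theta)$.

Finally, the proof of Proposition 4.1 uses only polynomial bounds on $Y$ and $C$ and errors of size $h\mathcal M$. It applies here with $q=1$, $L_1=\tau$ and this value of $k$. ∎

### 4.3 Hessians without spectral decay

Without spectral decay we can spend more products per step and represent the Hessian exactly. The construction is related to block Krylov inversion in computer algebra [10]. Like the finite termination of the conjugate gradient method, it relies on exact arithmetic and exact products. We make no claim about its stability.

**Theorem 4.2.** Suppose that Assumption 3.1 holds and that exact Hessian-vector products are available. For every integer $1\le m\le n$, a variant of Algorithm 2.1 stores $O(mn)$ numbers and almost surely returns an $\epsilon$-stationary point after

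$$O\big(n+nm^{-2/3}\Delta L^{1/2}\epsilon^{-3/2}\big)$$

evaluations.

*Proof.* Let $B$ be the Hessian $A$ at the anchor, and take $J=\lceil m^{2/3}\rceil$. Lemma 3.4 with $\bar\mu=J\theta$ gives $O(m^{1/3}N)$ inner steps, and there are at most $1+4N/J$ anchors. Put $s=\lceil n/m\rceil$. It suffices to show that, after $O(n)$ products per anchor, each step costs $O(s)$ products in $O(mn)$ storage.

*The subspace.* Draw a Gaussian matrix $S\in\mathbb R^{n\times m}$. Let $n_i$ be the multiplicities of the distinct eigenvalues of $A$. The smallest invariant subspace $\mathcal K$ containing $\operatorname{range}(S)$ has dimension at most $n'=\sum_i\min\{n_i,m\}$.

We claim that $[S,AS,\dots,A^{s-1}S]$ has rank $n'$ almost surely. Its minors are polynomials in $S$, so one example suffices. List $\min\{n_i,m\}$ orthonormal eigenvectors for each eigenvalue consecutively, and deal them cyclically into $m$ groups. Let the columns of $S$ be the sums of the groups. Each group has at most $s$ vectors, with distinct eigenvalues. The Vandermonde determinant then gives rank $n'$.

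It follows that every eigenvalue of $A$ on $\mathcal K^\perp$ has $n_i>m$. There are at most $s$ such eigenvalues.

*The representation.* Run the block Lanczos process from $S$, removing dependent columns. It takes $n'$ products and keeps three blocks at a time. It defines an orthonormal basis $Q=[Q_0,Q_1,\dots]$ of $\mathcal K$ with at most $s$ blocks, and a block tridiagonal matrix $H$ with $AQ=QH$. The subdiagonal blocks of $H$ have full row rank. We store only $Q_0$ and $H$, which have $O(mn)$ entries.

Let $c$ be supported on blocks $0,\dots,a$. Back substitution with fixed right inverses of the subdiagonal blocks gives a vector $c'$, supported on blocks $0,\dots,a-1$, such that $c-Hc'$ is supported on block $0$. Thus $Qc=Q_0\gamma_0+AQc'$ for some $\gamma_0$. Repeating this gives

$$Qc=\sum_{i<s}A^iQ_0\gamma_i(c),\qquad v^TQc=\sum_{i<s}(Q_0^TA^iv)^T\gamma_i(c).$$

The coefficients $\gamma_i(c)$ are computed from $H$ alone, in $O(mn)$ storage. Horner's rule yields $Qc$ with at most $s$ products. To obtain $Q^Tv$, we compute the vectors $Q_0^TA^iv$ once and let $c$ run through the coordinate vectors. This also takes at most $s$ products.

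*The step.* The linear term of (2.5) is $b=g-(\frac12A+\mu I)p$. Compute $b_\perp=b-QQ^Tb$. The ordinary Lanczos process from $b_\perp$ ends within $s$ steps. We store its tridiagonal matrix and regenerate its basis by a second run when needed.

The sum of $\mathcal K$ and this Krylov space is invariant under $A$ and contains $b$. In the combined basis, (2.5) has an explicit band matrix with $O(mn)$ entries. The projected gradient method on this reduced problem reaches the tolerance (2.7) in finitely many iterations, with no evaluations. The gradient of (2.5) lies in the subspace, so (2.7) then holds for all $u$ in the full ball. Recovering $d$ takes $O(s)$ products. ∎

For $m=1$, this is the cost of $n$ products per Newton step. For $m=n$, it matches the dependence $n^{1/3}\epsilon^{-3/2}$ of [1, 19].

## 5 A lower bound on the storage

We now show that the quadratic dependence on the rank is necessary for computing the steps (1.2). Storage is counted in bits, as in the lower bounds of [17, 18] for nonsmooth convex minimization.

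Fix $\mu>0$ and $2\le r\le n$. Let $\mathcal A_r$ be the set of positive semidefinite matrices of order $n$ with rank at most $r$ and norm at most $90r^2\mu$.

**Definition 5.1.** An *$(M,\nu)$-scheme* consists of an encoder and a solver. The encoder maps $A$ to a string of $M$ bits. The solver receives this string and a vector $g$, makes at most $\nu$ adaptively chosen products with $A$, and returns a vector $x$. Both may use arbitrary measurable operations and a shared random seed, which is not counted in $M$. For each $A\in\mathcal A_r$, with probability at least $3/4$ over the seed, we require

$$\|x-(A+\mu I)^{-1}g\|\le\tfrac12\|(A+\mu I)^{-1}g\|\qquad\text{for all }g.\tag{5.1}$$

Let $\mathcal W_r$ be the law of $XX^T$, where $X$ is an $r\times(r+1)$ standard Gaussian matrix. The second part of the next lemma is the Schur complement argument of [4].

**Lemma 5.1.** Let $W\sim\mathcal W_r$.

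1. For $\lambda\ge0$, $\Pr[W\succeq\lambda I]=e^{-\lambda r/2}$.
2. Suppose that a deterministic procedure multiplies $W$ by $a<r$ adaptively chosen, linearly independent vectors. Let $V$ be an orthonormal basis of their orthogonal complement, chosen from the observed data. Then $(V^TW^{-1}V)^{-1}\sim\mathcal W_{r-a}$.

*Proof.* The density of $W$ on the positive definite cone is proportional to $e^{-\operatorname{tr}W/2}$ [21, Theorem 3.2.1]. Translation by $\lambda I$ proves the first part.

For a fixed unit vector $u$, the Schur complement $W-Wuu^TW/(u^TWu)$, viewed on $u^\perp$, has law $\mathcal W_{r-1}$ and is independent of $Wu$ [21, Theorem 3.2.10]. Once $Wu$ is known, later products with $W$ are equivalent to products with this Schur complement. The second part follows by induction, since the iterated Schur complement equals $(V^TW^{-1}V)^{-1}$. ∎

**Theorem 5.1.**

1. There is an $(M,2)$-scheme with $M=O(r^2\log^5n)$.
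2. There is an absolute constant $c>0$ such that every $(M,\nu)$-scheme with $\nu\ge1$ satisfies
$$M+r\ge\frac{c\,r^2}{\nu^2\log^2r}.$$

*Proof.* For the first part, scale so that $\mu=1$. Apply Lemma 3.2 with $q=1$, $\theta=1/12$, $\delta=1/4$ and $k=O(r\log^2n)$. Since $\beta_{r,1}(A)=0$, we have $\|A-B\|\le1/4$ with probability at least $3/4$. Since $B\succeq0$, the vector $(B+I)^{-1}g$ then has relative error at most $1/4$. Moreover,

$$(B+I)^{-1}=I-YC'Y^T,\qquad C'=C-CY^T(B+I)^{-1}YC.$$

The norms of $Y$, $C'$ and $A+I$ are $n^{O(1)}$. Storing $C'$ with $O(\log n)$ bits per entry therefore adds at most $1/4$ to the relative error. The seed specifies $S$, and (2.3) applies the formula with two products.

For the second part, scale so that $\mu=1/(10r)$, and put

$$l=\lceil\log_2(10r^3)\rceil,\qquad s=\Big\lfloor\frac r{2l(\nu+1)}\Big\rfloor.$$

If $s<12\sqrt r$, then $r^2/(\nu^2\log^2r)=O(r)$ and the claim holds. Assume therefore that $s\ge12\sqrt r$, which implies $r\ge144$.

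Draw $W\sim\mathcal W_r$, and let $W'$ be its trailing principal submatrix of order $r-s$. For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt b-\sqrt a-3,\sqrt b+\sqrt a+3]$ with probability at least $1-2e^{-9/2}$ [8, Theorem II.13]. Together with Lemma 5.1, this shows that

$$\mu I\preceq W\preceq9rI,\qquad\|(W')^{-1}\|\le16r/s^2\tag{5.2}$$

hold with probability at least $0.9$. On this event, $A=(W-\mu I)\oplus0$ belongs to $\mathcal A_r$. By averaging, we can fix the seed so that (5.1) and (5.2) hold together with probability at least $1/2$ over $W$.

For each fixed string of $M$ bits, consider the following procedure. For $i=1,\dots,s$, start from $x_i=0$ and repeat $l$ times:

- Call the solver on $e_i-Wx_i$, padded with zeros.
- Add the first $r$ coordinates of its output to $x_i$.
- Compute $Wx_i$.

This uses at most $sl(\nu+1)\le r/2$ products with $W$. Omit redundant products and add arbitrary ones until exactly $\lfloor r/2\rfloor$ independent vectors have been queried. Define $V$ as in Lemma 5.1. That lemma gives, for each fixed string,

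$$\Pr\Big[(V^TW^{-1}V)^{-1}\succeq\frac{s^2}{17r}I\Big]\le e^{-s^2/68}.\tag{5.3}$$

Now suppose that (5.1) and (5.2) hold, and take the string produced by the encoder. Each round halves the error, so at the end $\|x_i-W^{-1}e_i\|\le r^{-2}$. A unit vector $v\in\operatorname{range}(V)$ is orthogonal to every final $x_i$. Hence $|e_i^TW^{-1}v|\le r^{-2}$ for $i\le s$.

With $E=[e_1,\dots,e_s]$, the block inversion formula reads

$$W^{-1}=\big(0\oplus(W')^{-1}\big)+W^{-1}E(E^TW^{-1}E)^{-1}E^TW^{-1}.$$

Since $\|(E^TW^{-1}E)^{-1}\|\le\|W\|\le9r$, it follows that

$$v^TW^{-1}v\le\frac{16r}{s^2}+\frac{9s}{r^3}\le\frac{17r}{s^2}.$$

Thus the event in (5.3) occurs for this string. A union bound over all strings gives $2^Me^{-s^2/68}\ge1/2$, which proves the claim. ∎

In particular, a scheme with $O(mn)$ words of logarithmic length and polylogarithmically many products per step can handle rank at most $\tilde O(\sqrt{mn})$.

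## 6 Conclusion

Recomputing curvature pairs reduces the storage of $k$ pairs from $O(kn)$ to $O(n+k^2)$. Within the budget of L-BFGS with $m$ pairs, the resulting regularized method removes about $\sqrt{mn}$ eigenvalues from the nonconvex complexity bound. For computing regularized Newton steps with few products, this capacity is optimal up to logarithmic factors.

The method is randomized, requires $L$, and does not use the BFGS update. The lower bound concerns the computation of steps, and does not assert that our evaluation bounds for (1.1) are optimal. We have not performed numerical experiments. It remains to study the method in floating-point arithmetic, and to decide whether the bound of Theorem 4.2 can be attained with words of logarithmic length.
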